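# Energy Approach from Balanced ε-Graphs to Continuum Diffusion Models with Arbitrary Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare diffusion on a weighted geometric graph with the continuum diffusion whose tensor is the local second moment of the edge weights. The two resolvents differ by at most $C(\varepsilon+\delta)^\gamma$, where $\varepsilon$ is the bandwidth and $\delta$ measures how far the vertices lie from the barycenters of their neighbors. The weights need no continuity and the points need not be random. For the geodesic weights $\eta(d_g/\varepsilon)$ of Yang, Lee, Calder and Hao, the triangle inequality forces $\int\delta^2\,d\varepsilon/\varepsilon\le C$, and the exponent $2$ is optimal. The continuum model therefore reaches any given accuracy outside a set of bandwidths of bounded logarithmic length, with constants that depend on $g$ only through its upper and lower bounds. At the remaining bandwidths, and for weights that come from no metric, the mean square displacement of the random walk gives a model with uniformly vanishing error. For every fixed Borel $g$ with such bounds, the minimizers, eigenvalues and reaction–diffusion dynamics converge to those of an explicit, generally anisotropic, equation.

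## 1. Introduction

Models for the spread of misfolded proteins in the brain come in two forms. Network models move material along the weighted edges of a connectome, while continuum models solve a reaction–diffusion equation in the tissue. Imaging supplies the edge weights, so one must decide which equation, if any, a given set of weights represents.

Yang, Lee, Calder and Hao [25] study this question for the weights $\eta(d_g(x_i,x_j)/\varepsilon)$. Here $d_g$ is the shortest-path distance of a connectivity density $g$, and the points are sampled from a density $\rho$. For Lipschitz $g$ and $\rho$, they show that the graph energy of a fixed smooth function agrees to order $\varepsilon$ with a Dirichlet energy with coefficient $\rho^2g^{-d-2}$. Their goal is an estimate that survives strong fluctuations of $g$. Their constant contains local suprema of $|\nabla g|$, however, so it gives no information once $g$ oscillates at or below the scale $\varepsilon$. They leave open the convergence of minimizers and the treatment of anisotropy.

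In this work we compare the solutions themselves, and we assume no regularity of $g$. From the weights we form a tensor $A$, their local second moment, and a number $\delta$, the root mean square of their first moment. We call $\delta$ the *imbalance*. Let $\operatorname{err}$ be the distance in operator norm between the resolvents of the graph and of the equation with tensor $A$. We prove the following.

1. For general weights, $\operatorname{err}\le C(\varepsilon+\delta)^\gamma$ (Theorem 3.1). Testing the graph Laplacian on the $d$ coordinate functions thus controls all solutions.
2. For geodesic weights on any point cloud of resolution $h$, we have $\int_{Ch}^1\delta^2\,d\varepsilon/\varepsilon\le C$. Outside a set of bounded logarithmic length, the bandwidths fall into boundedly many intervals, and on each interval one equation describes all the graphs (Theorem 3.2).
3. For all weights comparable to those of an $\varepsilon$-graph, an explicit displacement tensor gives an error of at most $C|\log\varepsilon|^{-\gamma/2}$ (Theorem 3.5).
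4. For random samples and any fixed Borel $g$ bounded above and below, the graph has an explicit continuum limit (Theorem 3.6).

Convergence of graph Laplacians is well understood for smooth geometry and regular sampling densities [6, 8, 12, 13], and in that setting the known rates are better than ours. Operator limits for non-Euclidean distances with a regular local structure appear in [9, 17, 24]. In particular, [9] obtains the second moment of a Finsler unit ball. Divol [10] allows very rough measures, but compares the graph with an integral operator at the same bandwidth. For general lattice weights, compactness gives local limits along subsequences, without a rate [1].

Three works are close to Theorem 3.1. Owhadi and Zhang [22] use the fact that a divergence-free tensor puts the equation in nondivergence form, under a Cordes-type condition. Gallistl and Peterseim [11] justify a local effective tensor when its jumps are small. Basok, Chelkak, Laslier and Russkikh [3] prove convergence for exactly balanced planar graphs. Theorem 3.1 gives a rate in every dimension for approximately balanced graphs whose tensor may oscillate at scale $\varepsilon$. The closest precursor of Theorem 3.2 is the quantitative metric differentiation theorem of Azzam and Schul [2], which concerns distances alone.

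The proof rests on two exact identities. The continuum energy exceeds the graph energy by a sum of local variances of the gradient, and $\varepsilon\operatorname{div}A$ is a local average of the first moments. The second identity lets us bound those variances by the second-derivative estimate of Lin [21] and Caffarelli [7], which requires only ellipticity. For geodesic weights, the imbalance is then controlled by the increments of a bounded quantity. The near monotonicity of that quantity is a version of the subpartition argument of Korevaar and Schoen [20].

## 2. Weighted Graph Diffusion

### 2.1. The ε-graph and its second-moment tensor

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary. Fix $\Lambda\ge1$ and points $x_1,\dots,x_n\in\Omega$, and write $x_{ij}=x_j-x_i$.

**Assumption 2.1.** There are a measurable partition $U_1,\dots,U_n$ of $\Omega$ and a function $m$ such that
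$$U_i\subset \overline B(x_i,h),\qquad \Lambda^{-1}\le m\le\Lambda,\qquad \int_{U_i}m=\frac1n .$$

It follows that a ball of radius $r\ge h$ contains at most $Cnr^d$ points. A ball of radius $r\ge2h$ inside $\Omega$ contains at least $cnr^d$ points. Independent samples from a density bounded above and below satisfy the assumption with high probability for $h=C(\log n/n)^{1/d}$, by the construction in the proof of Theorem 3.6.

We identify a graph function with the step function taking the same values on the sets $U_i$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega,m\,dx)$, and $P$ for the orthogonal projection onto step functions. Given a bandwidth $\varepsilon\in[h,1]$ and symmetric weights $w_{ij}\ge0$, put
$$c_{ij}=\frac{w_{ij}}{n^2\varepsilon^{d+2}},\qquad E_n[v]=\sum_{i,j}c_{ij}(v_i-v_j)^2,\qquad (L_nv)_i=2n\sum_jc_{ij}(v_i-v_j).$$
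Then $E_n[v]=\langle v,L_nv\rangle$. We write $E_n(\cdot,\cdot)$ for the associated bilinear form.

Let $\eta$ be Lipschitz, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $\int\eta(|\omega|)\omega_1^2\,d\omega=1$. *Geodesic weights* are those of the form
$$w_{ij}=\eta\big(\mathsf D(x_i,x_j)/\varepsilon\big),\qquad \Lambda^{-1}|x-y|\le \mathsf D(x,y)\le\Lambda|x-y|,\tag{2.1}$$
where $\mathsf D$ is a metric on $\Omega$. The main example is
$$d_g(x,y)=\inf_\Gamma\int_0^1g(\Gamma(t))\,|\Gamma'(t)|\,dt,$$
with the infimum over $C^1$ paths from $x$ to $y$ in $\Omega$. Lipschitz domains are quasiconvex, so (2.1) holds for every Borel $g$ with $0<\underline g\le g\le\bar g$, with $\Lambda$ depending only on $\Omega,\underline g,\bar g$.

Fix a smooth even probability density $\zeta$, supported in $B_1$ and positive on $\overline B_{1/2}$. Let $\zeta_\varepsilon=\varepsilon^{-d}\zeta(\cdot/\varepsilon)$, and spread each edge along its segment by the probability density
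$$\zeta_{ij}(z)=\int_0^1\zeta_\varepsilon(z-x_i-tx_{ij})\,dt .$$

**Definition 2.2.** The *tensor* $A$ and the *imbalance* $\delta$ of the graph are given by
$$A(z)=\sum_{i,j}c_{ij}\,\zeta_{ij}(z)\,x_{ij}\otimes x_{ij},\qquad b_i=\frac1{n\varepsilon^{d+1}}\sum_jw_{ij}x_{ij},\qquad \delta^2=\frac1n\sum_i|b_i|^2 .$$

The formula for $A$ is that of Hardy's stress tensor in molecular dynamics [16]. Note that $b=-\frac\varepsilon2L_nx$, where $x$ is the vector of coordinate functions.

For a uniformly elliptic symmetric field $A$, let $L_A=-m^{-1}\operatorname{div}(A\nabla\,\cdot\,)$ on $\Omega$, with the no-flux boundary condition. Set
$$R_n=(1+L_n)^{-1}P,\qquad R[A]=(1+L_A)^{-1},\qquad \operatorname{err}=\|R_n-R[A]\| .$$
Thus $R_nf$ minimizes $E_n[v]+\|v-f\|^2$, and $R[A]f$ minimizes $\int_\Omega A\nabla u\cdot\nabla u+\|u-f\|^2$. Unless stated otherwise, constants and exponents depend only on $\Omega,\Lambda,\eta,\zeta$.

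### 2.2. Preliminaries

We call the weights *comparable* if
$$\Lambda^{-1}\mathbf 1_{|x_{ij}|\le\varepsilon/\Lambda}\le w_{ij}\le\Lambda\mathbf 1_{|x_{ij}|\le\Lambda\varepsilon}\quad\text{and}\quad \varepsilon\ge C_0h,$$
where $C_0=C_0(\Omega,\Lambda)$ is large. After enlarging $\Lambda$, geodesic weights with $\varepsilon\ge C_0h$ are comparable. Section 3.3 requires the following wider class.

**Assumption 2.3.**

- (a) $\sum_jw_{ij}\le\Lambda n\varepsilon^d$ for every $i$.
- (b) $\sum_{x_i\in B(z,\varepsilon)}\sum_jw_{ij}e^{|x_{ij}|/(\Lambda\varepsilon)}\le\Lambda(n\varepsilon^d)^2$ for every $z\in\mathbb R^d$.
- (c) For each graph function $v$ there is $\bar v\in H^1(\Omega)$ with $\|\nabla\bar v\|^2+\varepsilon^{-2}\|v-\bar v\|^2\le\Lambda E_n[v]$.
- (d) $A\ge\Lambda^{-1}I$ in $\Omega$.

**Lemma 2.4.** *Comparable weights satisfy Assumption 2.3 with a larger constant.*

*Proof.* Counting points gives (a) and (b). With $r=\varepsilon/(2\Lambda)$ we have
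$$E_n[v]\ge c\varepsilon^{-d-2}\iint_{x,y\in\Omega,\ |x-y|\le r}(v(x)-v(y))^2\,dx\,dy .$$
Let $\bar v(x)=\int_\Omega\zeta_r(x-y)v(y)\,dy\big/\int_\Omega\zeta_r(x-y)\,dy$. Both $\bar v(x)-v(x)$ and $\varepsilon\nabla\bar v(x)$ are integrals of $v(y)-v(x)$ over $\Omega\cap B(x,r)$ against kernels bounded by $C\varepsilon^{-d}$. This gives (c).

For $z\in\Omega$, the set $\Omega\cap B(z,r)$ contains a ball of radius $c\varepsilon$. For a unit vector $\xi$, it therefore contains at least $c(n\varepsilon^d)^2$ pairs with $|\xi\cdot x_{ij}|\ge c\varepsilon$. Each such pair has $w_{ij}\ge\Lambda^{-1}$ and $\zeta_{ij}(z)\ge c\varepsilon^{-d}$. This gives (d). ∎

We record some consequences of Assumption 2.3. By (a), $\|L_n\|\le C\varepsilon^{-2}$. Summing (b) over a grid of spacing comparable to $\varepsilon$ gives
$$|A(z)|+\varepsilon|\nabla A(z)|\le Ce^{-c\operatorname{dist}(z,\Omega)/\varepsilon}.\tag{2.2}$$
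Since $x_{ij}\cdot\nabla\zeta_{ij}(z)=\zeta_\varepsilon(z-x_i)-\zeta_\varepsilon(z-x_j)$, we also have
$$\varepsilon\operatorname{div}A(z)=\frac2n\sum_ib_i\,\zeta_\varepsilon(z-x_i).\tag{2.3}$$

Sobolev functions are extended to $\mathbb R^d$ by a fixed bounded extension operator. The Meyers estimate for the Neumann problem [15] provides $p>2$, depending only on $\Omega$ and the ellipticity bounds, such that
$$\|R[A]f\|_{W^{1,p}(\mathbb R^d)}\le C\|f\|.\tag{2.4}$$
We set $\nu=\frac12-\frac1p$. If $u=R[A]f$ and $u'=R[A']f$, then $\langle f,u-u'\rangle=\int_\Omega(A'-A)\nabla u\cdot\nabla u'$. Hölder's inequality gives
$$\|R[A]-R[A']\|\le C\|A-A'\|_{L^2(\Omega)}^{2\nu}.\tag{2.5}$$

Define the local oscillation of the gradient by
$$O_u(z,r)^2=\min_{\xi\in\mathbb R^d}\frac1{|B_r|}\int_{B(z,r)}|\nabla u-\xi|^2 .$$
The next proposition is proved in Appendix A.

**Proposition 2.5.** *Let Assumptions 2.1 and 2.3 hold. There is $\gamma>0$ such that, for $u=R[A]f$ with $\|f\|\le1$ and all $k\ge1$,*
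$$\int_{\{\operatorname{dist}(z,\Omega)\le\varepsilon\}}O_u(z,k\varepsilon)^2\,dz\le Ck^2(\varepsilon+\delta)^\gamma .$$

So a small imbalance makes $\nabla u$ nearly constant across most edges, even if $A$ is not. We allow $\gamma$ to decrease finitely many times below.

## 3. Energy Approach

### 3.1. From a balanced graph to the local energy

**Theorem 3.1.** *Under Assumptions 2.1 and 2.3,*
$$\operatorname{err}\le C(\varepsilon+\delta)^\gamma .$$
*Conversely, suppose the weights are comparable. Let $u=R[A]f$ with $\|f\|\le1$, and let $\xi_i$ be the mean of $\nabla u$ over $B(x_i,\varepsilon/4)$. Then*
$$\frac1n\sum_i(b_i\cdot\xi_i)^2\le C(\operatorname{err}+\varepsilon^{2\nu}).\tag{3.1}$$

*Proof.* Fix $\|f\|\le1$, define $u$ and $\xi_i$ as in the statement, and let $u_n=R_nf$.

*Step 1: the energy gap.* For $\phi\in H^1$ define the graph function $(\pi\phi)_i=(\zeta_\varepsilon*\phi)(x_i)$. Since $h\le\varepsilon$, we have $\|\pi\phi-\phi\|\le C\varepsilon\|\phi\|_{H^1}$. Moreover,
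$$(\pi\phi)_j-(\pi\phi)_i=\int x_{ij}\cdot\nabla\phi\;\zeta_{ij}\,dz.\tag{3.2}$$
Let $V_{ij}(\phi)$ be the variance of $x_{ij}\cdot\nabla\phi$ under the density $\zeta_{ij}$. By (3.2),
$$Q(\phi):=\int_{\mathbb R^d}A\nabla\phi\cdot\nabla\phi-E_n[\pi\phi]=\sum_{i,j}c_{ij}V_{ij}(\phi).\tag{3.3}$$
Thus $Q$ is a nonnegative quadratic form, and $Q(\phi)\le C\|\phi\|_{H^1}^2$.

Put $\kappa_{ij}=1+|x_{ij}|/\varepsilon$ and $Q_*=\sum c_{ij}\kappa_{ij}V_{ij}(u)\ge Q(u)$. If $k-1<\kappa_{ij}\le k$ and $z\in B(x_i,\varepsilon)$, then
$$V_{ij}(u)\le C\varepsilon^2k^{d+2}O_u(z,2k\varepsilon)^2.$$
Average over $z$, and apply Assumption 2.3(b) and Proposition 2.5. This gives
$$Q_*\le C\sum_{k\ge1}k^{d+5}e^{-k/\Lambda}(\varepsilon+\delta)^\gamma\le C(\varepsilon+\delta)^\gamma.\tag{3.4}$$

*Step 2: the residual.* By (3.2),
$$\frac\varepsilon2(L_n\pi u)_i+b_i\cdot\xi_i=\varepsilon n\sum_jc_{ij}\;x_{ij}\cdot\Big(\xi_i-\int\nabla u\,\zeta_{ij}\Big).$$
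On $B(x_i,\varepsilon/4)$ we have $\zeta_{ij}\ge c\varepsilon^{-d}/\kappa_{ij}$. The square of the scalar product on the right is therefore at most $C\kappa_{ij}V_{ij}(u)$. Cauchy–Schwarz and Assumption 2.3(a) give
$$\big\|\tfrac\varepsilon2L_n\pi u+b\cdot\xi\big\|^2\le CQ_*.\tag{3.5}$$

*Step 3: comparison of the minimizers.* Let $v=\pi u-u_n$ and $\|v\|_E^2=E_n[v]+\|v\|^2$. By (2.2), (2.4) and Hölder's inequality,
$$\int_{\mathbb R^d\setminus\Omega}A\nabla u\cdot\nabla u\le C\varepsilon^{2\nu}.$$
Hence (3.3) and the equation for $u$ give $\|\pi u\|_E^2=\langle f,u\rangle-Q(u)+O(\varepsilon^{2\nu})$. The equation for $u_n$ gives $\|v\|_E^2=\|\pi u\|_E^2-2\langle f,\pi u\rangle+\langle f,u_n\rangle$. Therefore
$$\langle f,u_n-u\rangle=Q(u)+\|v\|_E^2+O(\varepsilon^{2\nu}).\tag{3.6}$$

Take $\bar v$ from Assumption 2.3(c). Then $\|\bar v\|_{H^1}\le C\|v\|_E$ and $\|v-\bar v\|+\|v-\pi\bar v\|\le C\varepsilon\|v\|_E$. Test the graph equation with $v$ and the continuum equation with $\bar v$. With $Q(\cdot,\cdot)$ the bilinear form of $Q$, we obtain
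$$\begin{aligned}\|v\|_E^2={}&\langle L_n\pi u,v-\pi\bar v\rangle-Q(u,\bar v)+\int_{\mathbb R^d\setminus\Omega}A\nabla u\cdot\nabla\bar v\\&+\langle f-u,\bar v-v\rangle+\langle\pi u-u,v\rangle .\end{aligned}$$
By Cauchy–Schwarz and (3.5),
$$\|v\|_E^2\le C\big(Q_*+\|b\cdot\xi\|^2+\varepsilon^{2\nu}\big).\tag{3.7}$$

*Step 4: conclusion.* Jensen's inequality and Assumption 2.3(a),(b) give $\|b\|_{L^s}\le C_s$ for every $s<\infty$. Interpolating with $\|b\|=\delta$ yields $\|b\|_{L^{1/\nu}}\le C\delta^\nu$. Also $\|\xi\|_{L^p}\le C$ by (2.4), so $\|b\cdot\xi\|\le C\delta^\nu$. Now (3.4), (3.6) and (3.7) give $|\langle f,u_n-u\rangle|\le C(\varepsilon+\delta)^\gamma$. Since $R_n-R[A]$ is self-adjoint, the first claim follows.

For comparable weights $\kappa_{ij}\le1+\Lambda$ on every edge, so $Q_*\le CQ(u)$. In addition,
$$\varepsilon\|L_n\pi u\|\le\varepsilon\|L_nv\|+\varepsilon\|L_nu_n\|\le C\|v\|_E+\varepsilon.$$
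By (3.5), $\|b\cdot\xi\|^2\le C(Q(u)+\|v\|_E^2+\varepsilon^2)$. Then (3.6) gives (3.1). ∎

### 3.2. From geodesic weights to balance

We now fix the points and the metric and vary the bandwidth. We write $\delta(\varepsilon)$, $A_\varepsilon$, $R_{n,\varepsilon}$ and $\operatorname{err}(\varepsilon)$. The *logarithmic length* of a set of bandwidths is its measure for $d\varepsilon/\varepsilon$.

**Theorem 3.2.** *Let Assumption 2.1 hold with $C_0h\le1$, and let the weights be given by (2.1). There are $C,q<\infty$ such that the following hold.*

*(i) We have*
$$\int_{C_0h}^1\delta(\varepsilon)^2\,\frac{d\varepsilon}\varepsilon\le C,\qquad \int_{C_0h}^1\operatorname{err}(\varepsilon)^{2/\gamma}\,\frac{d\varepsilon}\varepsilon\le C .$$

*(ii) For each $\tau\in(0,1)$ there are at most $C\tau^{-q}$ disjoint intervals in $[C_0h,1]$ whose complement has logarithmic length at most $C\tau^{-q}$, and such that*
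$$\|R_{n,\varepsilon}-R[A_{\varepsilon'}]\|\le\tau$$
*whenever $\varepsilon$ and $\varepsilon'$ lie in the same interval.*

The constants do not depend on $n$ or $h$. The metric may be chosen after the points are known.

We first extend $\mathsf D$ to $\mathbb R^d$. Take a dense sequence $y_k$ in $\Omega$. Extend each function $\mathsf D(\cdot,y_k)$ to a $\Lambda$-Lipschitz function on $\mathbb R^d$, and multiply by a fixed cutoff equal to $1$ on $\Omega$. Call the result $\Phi_k$. Then $\sup_k|\Phi_k(x)-\Phi_k(y)|$ is a pseudometric that extends $\mathsf D$ and is at most $C|x-y|$. For $0<r\le2$ put
$$\psi_r(x,\omega)=\frac{\mathsf D(x,x+r\omega)}r,\qquad (x,\omega)\in\mathbb R^d\times B_\Lambda .$$
These functions are uniformly bounded, have a common compact support, and are $C/r$-Lipschitz in $x$. Extend $m$ by zero, and let $m_r$ be its convolution with the Gaussian of variance $r^2$. We write $\Psi_r=(\psi_r,m_r)$, and $\|\cdot\|_2$ for unweighted $L^2$ norms.

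**Lemma 3.3.** *For $0<s\le r\le1$,*
$$c\|\Psi_r-\Psi_s\|_2^2\le\|\Psi_s\|_2^2-\|\Psi_r\|_2^2+Cs/r .$$

*Proof.* Let $T\psi(x,\omega)=r^{-1}\int_0^r\psi(x+t\omega,\omega)\,dt$ and $F(t)=\mathsf D(x,x+t\omega)$. The triangle inequality gives $F(t+s)-F(t)\le s\,\psi_s(x+t\omega,\omega)$. Integrating over $t\in[0,r]$ gives $0\le\psi_r\le T\psi_s+Cs/r$. Consequently
$$\|T\psi_s-\psi_r\|_2^2\le\|T\psi_s\|_2^2-\|\psi_r\|_2^2+Cs/r .$$
For fixed $\omega$, the operator $T$ is a Fourier multiplier of the form $\mu=(e^{i\vartheta}-1)/(i\vartheta)$ with $\vartheta$ real. Since $c|1-\mu|^2\le1-|\mu|^2$,
$$c\|\psi_s-T\psi_s\|_2^2\le\|\psi_s\|_2^2-\|T\psi_s\|_2^2 .$$
Finally, the Gaussian multipliers are nonnegative and ordered, so $\|m_r-m_s\|_2^2\le\|m_s\|_2^2-\|m_r\|_2^2$. Add the three inequalities. ∎

The next lemma is proved in Appendix B.

**Lemma 3.4.** *Let $0<\theta\le1/C_0$, $h\le\theta\varepsilon$ and $\varepsilon\le\theta^2$. Let $\bar\psi(x,\omega)\ge0$ and $0\le\bar m(x)\le\Lambda$ be $\theta/\varepsilon$-Lipschitz in $x$, and suppose*
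$$\|\psi_\varepsilon-\bar\psi\|_{L^2(\Omega\times B_\Lambda)}\le\theta,\qquad\|m_{\theta\varepsilon}-\bar m\|_{L^2(\Omega)}\le\theta .$$
*Then $\delta(\varepsilon)\le C\theta$ and*
$$\Big\|A_\varepsilon-\bar m^2\int_{B_\Lambda}\eta(\bar\psi(\cdot,\omega))\,\omega\otimes\omega\,d\omega\Big\|_{L^2(\Omega)}\le C\theta .$$

*Proof of Theorem 3.2.* (i) Since $|b_i|\le C$, a boundary layer of width $C\varepsilon$ contributes $O(\varepsilon)$ to $\delta^2$. For $z\in U_i$ outside this layer, the Lipschitz continuity of $\eta$ and $\mathsf D$ gives
$$b_i=\int_{B_\Lambda}\eta(\psi_\varepsilon(z,\omega))\,\omega\,m(z+\varepsilon\omega)\,d\omega+O(h/\varepsilon).$$
The terms $\varepsilon$ and $(h/\varepsilon)^2$ have bounded integrals for $d\varepsilon/\varepsilon$. Split $\eta(\psi_\varepsilon(z,\cdot))$ into its odd and even parts.

The odd part is at most $C|a-a'|$, where
$$a=\psi_\varepsilon(z,\omega),\qquad a'=\psi_\varepsilon(z,-\omega)=\psi_\varepsilon(z-\varepsilon\omega,\omega).$$
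The triangle inequality says that $a+a'\ge2\psi_{2\varepsilon}(z-\varepsilon\omega,\omega)$. Since $(a-a')^2=2a^2+2a'^2-(a+a')^2$,
$$\iint(a-a')^2\,dz\,d\omega\le4\big(\|\psi_\varepsilon\|_2^2-\|\psi_{2\varepsilon}\|_2^2\big).$$
The integral of the right side for $d\varepsilon/\varepsilon$ telescopes and is bounded.

The even part, multiplied by $\omega$, is a uniformly Lipschitz function $F_z$ with support in $\overline B_\Lambda$ and integral zero. We bound its contribution by an $L^2$ estimate of intrinsic square function type [23]. Write $m=m^{\rm lo}+\operatorname{div}V$, where $m^{\rm lo}$ contains the frequencies $|k|\le1/\varepsilon$ and $V=\nabla\Delta^{-1}(m-m^{\rm lo})$. The Poincaré inequality and an integration by parts give
$$\Big|\int F_z(\omega)\,m(z+\varepsilon\omega)\,d\omega\Big|\le C\varepsilon^{-d}\int_{B(z,\Lambda\varepsilon)}\big(\varepsilon|\nabla m^{\rm lo}|+\varepsilon^{-1}|V|\big).$$
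By Plancherel's theorem, the squared $L^2$ norm of the right side is at most
$$C\int\min\{\varepsilon|k|,(\varepsilon|k|)^{-1}\}^2\,|\hat m(k)|^2\,dk .$$
The integral of this for $d\varepsilon/\varepsilon$ is at most $C\|m\|_2^2$. This proves the first bound in (i). The second follows from Theorem 3.1.

(ii) Fix a small $\theta$. Let $t_0=1$ and
$$t_{k+1}=\sup\{s\le\theta^3t_k:\ \|\Psi_s-\Psi_{t_k}\|_2\ge\theta\}.$$
If the set is empty, put $t_{k+1}=0$ and stop. Otherwise the supremum is attained, because $s\mapsto\Psi_s$ is continuous. Lemma 3.3 then shows that $\|\Psi_{t_{k+1}}\|_2^2\ge\|\Psi_{t_k}\|_2^2+c\theta^2$. These norms are bounded, so the construction stops after at most $C\theta^{-2}$ steps.

Let $I_k=(\theta^{-1}\max\{t_{k+1},h\},\ \theta^3t_k]$, which may be empty. The complement of these intervals in $[C_0h,1]$ has logarithmic length at most $C\theta^{-2}\log(1/\theta)$. For $\varepsilon\in I_k$, both $\varepsilon$ and $\theta\varepsilon$ lie in $(t_{k+1},\theta^3t_k]$. Hence Lemma 3.4 applies with $(\bar\psi,\bar m)=\Psi_{t_k}$. For $\varepsilon,\varepsilon'\in I_k$ it gives
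$$\delta(\varepsilon)+\|A_\varepsilon-A_{\varepsilon'}\|_{L^2(\Omega)}\le C\theta.$$
Theorem 3.1 and (2.5) yield $\|R_{n,\varepsilon}-R[A_{\varepsilon'}]\|\le C\theta^\gamma$. Choose $\theta=c\tau^{1/\gamma}$. ∎

### 3.3. From arbitrary weights to balance

A graph with large imbalance can be replaced by one with almost the same resolvent and small imbalance. Fix a large constant $K$. For $\ell\in[K\varepsilon,1]$ put
$$s=\ell/K,\qquad G=(1+s^2L_n)^{-1},\qquad w^{(\ell)}_{ij}=\tfrac12K^2n\ell^d\,G_{ij}.$$
The entry $G_{ij}$ is the probability that the random walk started at $x_i$ is at $x_j$ at an independent exponential time of mean $s^2$. We regard $w^{(\ell)}$ as weights of bandwidth $\ell$, with tensor $A^{(\ell)}$ and imbalance $\delta^{(\ell)}$. Thus $A^{(\ell)}$ is a local mean square displacement of the walk per unit time. The Laplacian of these weights is $L^{(\ell)}=s^{-2}(1-G)=L_nG$.

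**Theorem 3.5.** *Let Assumption 2.1 hold, let the weights be comparable, and let $\varepsilon\le K^{-2}$, where $K=K(\Omega,\Lambda,\zeta)$ is large enough. Then*
$$\|R_n-R[A^{(\ell)}]\|\le C(\ell+\delta^{(\ell)})^\gamma,\qquad\int_{K\varepsilon}^1(\delta^{(\ell)})^2\,\frac{d\ell}\ell\le C .$$
*In particular, if $\ell$ minimizes $\ell+\delta^{(\ell)}$, then*
$$\|R_n-R[A^{(\ell)}]\|\le C|\log\varepsilon|^{-\gamma/2}.$$

*Proof.* Appendix C shows that $w^{(\ell)}$ satisfies Assumption 2.3 with a constant independent of $\ell$ and $\varepsilon$. The spectral theorem gives $\|(1+L^{(\ell)})^{-1}-(1+L_n)^{-1}\|\le s^2$. The first bound then follows from Theorem 3.1.

For the second we use a spectral computation in the style of Kipnis and Varadhan [18]. We have $\delta^{(\ell)}=\frac\ell2\|L_nGx\|$ and $\int_0^\infty s\lambda^2(1+s^2\lambda)^{-2}\,ds=\lambda/2$. Hence
$$\int_{K\varepsilon}^1(\delta^{(\ell)})^2\,\frac{d\ell}\ell\le\frac{K^2}8\sum_{i,j}c_{ij}|x_{ij}|^2\le C .$$
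The last claim follows because $[K\varepsilon,1]$ has logarithmic length at least $\frac12|\log\varepsilon|$. ∎

### 3.4. The limiting diffusion equation

Kirchheim's theorem [19] states that a Lipschitz map from $\mathbb R^d$ to a metric space is metrically differentiable almost everywhere. In our notation, for almost every $x$ the limit
$$N_x(\omega)=\lim_{r\to0}\frac{\mathsf D(x,x+r\omega)}r$$
exists for all $\omega$ and is a seminorm. For $x\in\Omega$ it is a norm, by (2.1).

**Theorem 3.6.** *Let $x_1,x_2,\dots$ be independent samples from a measurable density $\rho$ with $\Lambda^{-1}\le\rho\le\Lambda$. Let $\varepsilon_n\to0$ and $n\varepsilon_n^d/\log n\to\infty$. Almost surely, the partitions $U_i$ can be chosen so that, for every metric satisfying (2.1),*
$$R_{n,\varepsilon_n}\to\big(1-\rho^{-1}\operatorname{div}(A_0\nabla\,\cdot\,)\big)^{-1}$$
*in operator norm on $L^2(\Omega)$. The limit carries the no-flux condition, and*
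$$A_0(x)=\rho(x)^2\int_{\mathbb R^d}\eta(N_x(\omega))\,\omega\otimes\omega\,d\omega .$$

*Proof.* We use the histogram construction of [8]. Choose $h_n$ with $h_n/\varepsilon_n\to0$ and $nh_n^d/\log n\to\infty$. Partition $\Omega$ into the Voronoi cells $T$ of a maximal $h_n/2$-separated set. They have diameter at most $h_n$ and volume at least $ch_n^d$. If $T$ contains $n_T$ points, put $m=n_T/(n|T|)$ on $T$, and split $T$ into $n_T$ sets $U_i$ of equal volume.

By Bernstein's inequality and the Borel–Cantelli lemma, almost surely $\max_T|n_T/(n\int_T\rho)-1|\to0$. On this event Assumption 2.1 holds for large $n$ with constant $2\Lambda$, and $m\to\rho$ in every $L^s$ with $s<\infty$. The rest of the proof is deterministic.

By dominated convergence, $\psi_r\to N$ in $L^2$. Given $\theta$, fix $t$ with $\|\psi_t-N\|_2+\|\rho_t-\rho\|_2\le\theta/2$. For large $n$, Lemma 3.4 applies with $\bar\psi=\psi_t$ and $\bar m=\rho_t$. Since $\theta$ is arbitrary, $\delta(\varepsilon_n)\to0$ and $A_{\varepsilon_n}\to A_0$ in $L^2(\Omega)$. Theorem 3.1 and (2.5) give $\|R_{n,\varepsilon_n}-R[A_0]\|\to0$.

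Finally, by the energy estimate and the Sobolev inequality, replacing $m$ by $\rho$ changes $R[A_0]$ by at most $C\|m-\rho\|_{L^{d+1}}$. ∎

If $\mathsf D=d_g$ and $g$ is continuous at $x$, then $N_x(\omega)=g(x)|\omega|$. At such points $A_0=\rho^2g^{-d-2}I$, the coefficient of [25].

Each of our resolvent estimates also controls spectra and dynamics.

**Corollary 3.7.** *Suppose $\|R_n-R[A]\|\le\tau\le1$. Then the eigenvalues of $L_n$ and $L_A$ satisfy*
$$|(1+\lambda_{n,k})^{-1}-(1+\lambda_k)^{-1}|\le\tau,\qquad k\le n.$$
*Let $F$ be Lipschitz. Let $\partial_tu_n+L_nu_n=F(u_n)$ and $\partial_tu+L_Au=F(u)$, with initial data $Pu_0$ and $u_0$. Then for $0<t\le T$,*
$$\|u_n(t)-u(t)\|\le C_{T,F}\,\tau\Big(\frac1t+\log\frac2\tau\Big)(1+\|u_0\|).$$

*Proof.* The first claim is Weyl's inequality. Let $X_n=1+(z-1)R_n$ and $X=1+(z-1)R[A]$. Then
$$(z+L_n)^{-1}P-(z+L_A)^{-1}=X_n^{-1}(R_n-R[A])X^{-1}.$$
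Both resolvents are self-adjoint with spectrum in $[0,1]$. So $X_n^{-1}$ and $X^{-1}$ are bounded by $C_T$ on $\{|\arg z|\le3\pi/4,\ |z|\ge1/t\}$. Integrating against $e^{tz}$ along the boundary of this set gives
$$\|e^{-tL_n}P-e^{-tL_A}\|\le\min\{2,\ C_T\tau/t\}.$$
The integral of the right side over $(0,T)$ is at most $C_T\tau\log(2/\tau)$. Duhamel's formula and Gronwall's inequality finish the proof. ∎

The logistic reaction used in [25] is covered for data in $[0,1]$, since both flows preserve that interval. In the setting of Theorem 3.6, the same argument gives convergence of the dynamics, because the norms weighted by $m$ and $\rho$ are uniformly equivalent. The eigenvalues converge as well, since the resolvents are compact and converge in norm.

## 4. Examples

### 4.1. Exceptional bandwidths

**Proposition 4.1.** *Let $\Omega=(0,1)^d$ carry a cubic lattice of points, with $m\equiv1$. There is $c>0$ with the following property. Let $J\ge1$, let $\varepsilon_1,\dots,\varepsilon_J$ be small enough in terms of $J$, and let $h$ be small enough in terms of these. Then there are smooth $g_1,g_2$ with values in $[\frac12,2]$ such that, for all $\varepsilon\in\bigcup_k[\varepsilon_k,2\varepsilon_k]$,*
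$$\delta(\varepsilon)^2\ge c/J\ \text{ for }d_{g_1},\qquad\operatorname{err}(\varepsilon)\ge c/J^2\ \text{ for }d_{g_2}.$$

*Proof.* Choose balls $D_1,\dots,D_J$ of volume $c/J$ whose doubles are disjoint and lie in a fixed ball $D_0\Subset\Omega$. Let $0\le\chi_k\le1$ be smooth, supported in $2D_k$ and equal to $1$ on $\frac32D_k$. Write $x^1$ for the first coordinate. For small $a>0$ put
$$g(x)=1+a\sum_k\chi_k(x)\sin(x^1/\varepsilon_k).$$

Let $\beta=\varepsilon/\varepsilon_k\in[1,2]$, $z\in D_k$ and $|\omega|\le2$. A nearly optimal path from $z$ to $z+\varepsilon\omega$ has length at most $(1+Ca)\varepsilon|\omega|$. Parametrized at constant speed, it therefore stays within $C\sqrt a\,\varepsilon$ of the affine parametrization of the segment. There $|\nabla g|\le Ca/\varepsilon$, so
$$\psi_\varepsilon(z,\omega)=|\omega|\Big(1+a\int_0^1\sin(z^1/\varepsilon_k+t\beta\omega_1)\,dt\Big)+O(a^{3/2}).$$
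Expand $\eta$ to first order, using dominated convergence. Uniformly for $x_i\in D_k$,
$$b_i=-a\,c_\beta\cos(x_i^1/\varepsilon_k)\,e_1+o(a)+O(h/\varepsilon),$$
where
$$c_\beta=\frac1\beta\int|\eta'(|\omega|)|\,|\omega|\,(1-\cos\beta\omega_1)\,d\omega\ge c .$$
Hence $|b_i|\le Ca$ on $D_k$, and $\frac1n\sum_{x_i\in D_k}(b_i\cdot e_1)^2\ge ca^2/J$. A fixed small $a$ gives $g_1$.

For $g_2$, fix $u_0\in C_c^\infty(\Omega)$ equal to $x^1$ on $D_0$, and let $u=R[A_\varepsilon](u_0-\Delta u_0)$. On the support of $u_0$ we have $A_\varepsilon=I+O(a)$. The energy estimate gives $\|\nabla u-\nabla u_0\|\le Ca$. Summing only over $x_i\in D_k$, we get
$$\|b\cdot\xi\|\ge caJ^{-1/2}-Ca^2.$$
Take $a$ to be a small multiple of $J^{-1/2}$ and apply (3.1). ∎

Taking disjoint intervals shows that the exponent $2$ in Theorem 3.2(i) cannot be lowered. It also shows that the exceptional set at accuracy $\tau$ can have logarithmic length $c\tau^{-1/2}$. With $J=1$, any prescribed small bandwidth can be exceptional.

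### 4.2. Anisotropy from a scalar connectivity

Let $N$ be a norm with $\Lambda^{-1}|\cdot|\le N\le\Lambda|\cdot|$. On each line through two rational points, let $g$ equal the value of $N$ at the unit direction of the line, with any such choice at crossings. Put $g=\Lambda$ elsewhere.

At almost every time that a path spends on one of these lines, its velocity is parallel to that line. Hence $d_g(x,y)\ge N(y-x)$. Equality holds for rational endpoints whose segment lies in $\Omega$, and by continuity for all nearby interior points. Thus $N_x=N$.

For $N(\omega)=|S^{-1}\omega|$, Theorem 3.6 gives $A_0=\rho^2|\det S|\,SS^{T}$. Every positive definite matrix is of the form $|\det S|\,SS^T$, while $g$ is constant almost everywhere. This is the counterpart for diffusion of the approximation of Finsler metrics by isotropic ones [4].

The scalar formula also fails for smooth densities. Let $g=g_0(\cdot/\lambda)$ with $g_0$ smooth, positive and periodic, and take $m\equiv1$ and $h/\varepsilon\to0$ as $\varepsilon\to0$. If $\varepsilon/\lambda\to0$, Lemma 3.4 applies with $\bar\psi=g(x)|\omega|$ and gives the coefficient $g^{-d-2}$. If $\lambda/\varepsilon\to0$, it applies with $\bar\psi$ equal to the stable norm of $g_0$ [5, Section 8.5], and gives the second moment of that norm.

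## 5. Conclusion

We have shown that a nearly balanced graph is close, at the level of solutions, to the diffusion equation built from the second moments of its weights. Geodesic graphs are nearly balanced at most bandwidths, whatever the fluctuations of the connectivity. Any comparable graph becomes nearly balanced after its walk is run for a suitable time. Both the tensor and the error indicator are computed from the weights and positions, without reconstructing $g$.

Two questions remain. First, the exponents $\gamma$ and $q$ come from elliptic regularity theory and we have not optimized them, so there is a gap between Theorem 3.2(ii) and Proposition 4.1. Second, all our estimates use two-sided bounds on $g$. Without them one expects membranes and long-range shortcuts, and the limit need not be a local diffusion on $\Omega$.

## Appendix A. Proof of Proposition 2.5

The following is [7, Lemma 7.8], after scaling and a finite covering.

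**Lemma A.1.** *Let $A$ be symmetric and uniformly elliptic in $B_4$. Let $v\in C^2(B_4)$ satisfy $|v|\le1$ and $|A:\nabla^2v|\le1$. For every $t>0$, all $z\in B_1$ outside a set of measure at most $Ct^{-\mu}$ satisfy*
$$|v(y)-v(z)-\nabla v(z)\cdot(y-z)|\le t|y-z|^2\qquad\text{for all }y\in B_2 .$$
*Here $C$ and $\mu>0$ depend only on $d$ and the ellipticity bounds.*

*Proof of Proposition 2.5.* Put $M=(\varepsilon+\delta)^{-1/(d+4)}$ and $r=M\varepsilon$. By Jensen's inequality and (2.4),
$$\|O_u(\cdot,k\varepsilon)\|_{L^p(\mathbb R^d)}\le C.\tag{A.1}$$
We will take $\gamma\le2/(d+4)$, so the claim follows from (A.1) when $k>M/2$. Assume from now on that $1\le k\le M/2$.

Cover $\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)>8r\}$ by balls $D$ of radius $r$ centered in that set, such that the balls $8D$ have bounded overlap. Call $D$ *good* if $\varepsilon|\operatorname{div}A|\le M^{-2}$ on $4D$. By (2.3) and Cauchy–Schwarz, any other ball satisfies
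$$\frac1n\sum_{x_i\in5D}|b_i|^2\ge c\varepsilon^dM^{-4}.$$
The balls that are not good therefore have total volume at most $CM^{d+4}\delta^2$.

Let $D$ be good. Let $v$ solve $\operatorname{div}(A\nabla v)=0$ in $8D$, with $v=u$ on the boundary. Then
$$\|\nabla(u-v)\|_{L^2(8D)}\le Cr\|f-u\|_{L^2(8D)}.\tag{A.2}$$
Put $S^2=|8D|^{-1}\int_{8D}|\nabla u|^2$. If $S=0$, then $v$ is constant and (A.3) below is trivial. Otherwise rescale $D$ to $B_1$, subtract the mean of $v$, and divide $v$ by $rS$. In the new variables,
$$\|v\|_{H^1(B_8)}\le C,\qquad|\nabla A|\le CM,\qquad|\operatorname{div}A|\le M^{-1}\ \text{ on }B_4 .$$

The function $v$ is smooth, because $A$ is. The local boundedness estimate [14, Theorem 8.17] gives $|v|\le C$ on $B_6$. The interior gradient estimate [14, Theorem 8.32], applied on balls of radius $1/M$, gives $|\nabla v|\le CM$ on $B_4$. Hence
$$|A:\nabla^2v|=|\operatorname{div}A\cdot\nabla v|\le C\qquad\text{on }B_4 .$$

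Apply Lemma A.1 to a fixed multiple of $v$, with $t=M^{1/2}$. Let $z$ be a nonexceptional point, and let $\tilde v$ be $v$ minus its affine Taylor polynomial at $z$. On $B(z,2k/M)\subset B_2$ we have
$$|\tilde v|\le CM^{1/2}(k/M)^2,\qquad|\operatorname{div}(A\nabla\tilde v)|=|\operatorname{div}A\cdot\nabla v(z)|\le C .$$
Caccioppoli's inequality gives $O_v(z,k/M)\le CkM^{-1/2}$. In the original variables,
$$O_v(z,k\varepsilon)\le CSkM^{-1/2}\tag{A.3}$$
for all $z\in D$ outside a set of measure $CM^{-\mu/2}|D|$.

Let $Z$ consist of these exceptional sets and of the points of $\{\operatorname{dist}(z,\Omega)\le\varepsilon\}$ that lie in no good ball. Then
$$|Z|\le C(M\varepsilon+M^{d+4}\delta^2+M^{-\mu/2}).$$
By (A.1), the integral of $O_u^2$ over $Z$ is at most $C|Z|^{2\nu}$. Outside $Z$, use $O_u\le O_v+O_{u-v}$ and sum (A.2) and (A.3) over the good balls. The result is at most $C(k^2/M+M^2\varepsilon^2)$. By the choice of $M$, every term is at most $Ck^2$ times a positive power of $\varepsilon+\delta$. ∎

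## Appendix B. Proof of Lemma 3.4

All the quantities involved are bounded. A boundary layer of width $C\varepsilon$ therefore contributes $O(\sqrt\varepsilon)=O(\theta)$ to their $L^2$ norms. Fix $z$ outside this layer, and put
$$\alpha(z)=\theta+\varepsilon^{-d}\int_{B(z,C\varepsilon)}\Big(|m_{\theta\varepsilon}-\bar m|+\int_{B_\Lambda}|\psi_\varepsilon-\bar\psi|\,d\omega\Big)dx .$$
By Jensen's inequality, $\|\alpha\|_2\le C\theta$.

Let $F$ be supported in $B(z,C\varepsilon)$, with $|F|+\varepsilon|\nabla F|\le C$. We claim that
$$\frac1{n\varepsilon^d}\sum_iF(x_i)=\frac{\bar m(z)}{\varepsilon^d}\int F+O(\alpha(z)).\tag{B.1}$$
Replacing the left side by $\varepsilon^{-d}\int Fm$ costs $O(h/\varepsilon)$. Replacing $m$ by $m_{\theta\varepsilon}$ costs $O(\theta)$, as one sees by moving the Gaussian onto $F$. Replacing $m_{\theta\varepsilon}$ by $\bar m$, and then by $\bar m(z)$, costs $O(\alpha(z))$. This proves (B.1).

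Apply (B.1) to each of the two sums defining $A_\varepsilon(z)$. Up to an error $O(\alpha(z))$, the result is
$$\bar m(z)^2\int_{B_\Lambda}\int_0^1\int\eta(\psi_\varepsilon(x,\omega))\,\omega\otimes\omega\;\zeta_\varepsilon(z-x-t\varepsilon\omega)\,dx\,dt\,d\omega .$$
Replacing $\psi_\varepsilon(x,\omega)$ by $\bar\psi(z,\omega)$ costs another $O(\alpha(z))$. This proves the estimate for $A_\varepsilon$.

For $z\in U_i$, (B.1) and the identity $\psi_\varepsilon(z,-\omega)=\psi_\varepsilon(z-\varepsilon\omega,\omega)$ give
$$b_i=\frac{\bar m(z)}2\int_{B_\Lambda}\big[\eta(\psi_\varepsilon(z,\omega))-\eta(\psi_\varepsilon(z-\varepsilon\omega,\omega))\big]\,\omega\,d\omega+O(\alpha(z)).$$
Replacing $\psi_\varepsilon$ by $\bar\psi$ changes the integral by $O(\theta)$ in $L^2(dz)$. After that replacement the bracket is $O(\theta)$ pointwise. Hence $\delta(\varepsilon)\le C\theta$. ∎

## Appendix C. Assumption 2.3 for the weights in Theorem 3.5

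In this appendix the constants do not depend on $K$. Recall that $h\le\varepsilon\le s=\ell/K$. The matrix $G$ is symmetric and stochastic, which gives (a). The energy of the weights $w^{(\ell)}$ is
$$E'[v]=\sum_{i,j}c'_{ij}(v_i-v_j)^2=E_n[Gv]+s^{-2}\|v-Gv\|^2,\qquad c'_{ij}=\frac{G_{ij}}{2ns^2}.$$
Applying Lemma 2.4 to $Gv$ produces $\bar v$ with
$$\|\nabla\bar v\|^2+s^{-2}\|v-\bar v\|^2\le CE'[v].\tag{C.1}$$
This gives (c).

For (b), let $f$ be the indicator of the vertices in $B(z,s)$. Put $v=Gf$ and $\sigma_i=e^{\beta|x_i-z|/s}$, with $\beta>0$ small. On every edge of the original graph, $(\sigma_i-\sigma_j)^2\le C(\beta\varepsilon/s)^2\sigma_i\sigma_j$. Hence
$$E_n(v,\sigma^2v)=E_n[\sigma v]-\sum_{i,j}c_{ij}v_iv_j(\sigma_i-\sigma_j)^2\ge-C\beta^2s^{-2}\|\sigma v\|^2 .$$
Testing $v+s^2L_nv=f$ with $\sigma^2v$ gives $\|\sigma v\|\le2\|\sigma f\|\le Cs^{d/2}$. Since $\|\sigma^{-1/2}\|\le Cs^{d/2}$, Cauchy–Schwarz yields
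$$\sum_{x_i\in B(z,s)}\sum_jG_{ij}\,e^{\beta|x_{ij}|/(2s)}\le Cns^d.\tag{C.2}$$
Covering a ball of radius $\ell$ by $CK^d$ balls of radius $s$ proves (b).

For (d), fix $z\in\Omega$ and a unit vector $\xi$. Choose a ball $D\subset\Omega\cap B(z,\ell/4)$ of radius $c\ell$. Let $\chi\in C_c^\infty(D)$ equal $1$ on $\frac12D$, with $0\le\chi\le1$ and $|\nabla\chi|\le C/\ell$. With $k=\sqrt K/\ell$, define
$$v_i=k^{-1}\chi(x_i)\sin(k\,\xi\cdot x_i),\qquad X(x)=\chi(x)\cos(k\,\xi\cdot x)\,\xi .$$
Since $hk\le K^{-1/2}$, for large $K$ we have
$$-\int v\operatorname{div}X=\int\chi^2\sin^2(k\,\xi\cdot x)\,dx+O(K^{-1/2}\ell^d)\ge c\ell^d .$$
On the other hand, (C.1) and an integration by parts give
$$\Big|\int v\operatorname{div}X\Big|\le\|X\|_2\|\nabla\bar v\|_2+\|\operatorname{div}X\|_2\|v-\bar v\|_2\le C\ell^{d/2}E'[v]^{1/2}.$$
Thus $E'[v]\ge c\ell^d$.

Next, $|v_i-v_j|\le|\xi\cdot x_{ij}|+CK^{-1/2}|x_{ij}|$, and this difference vanishes unless one of the two points lies in $D$. By (C.2),
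$$\sum_{x_i\in D}\sum_jc'_{ij}|x_{ij}|^2\big(1+|x_{ij}|/s\big)\le C\ell^d .$$
So the terms $K^{-1/2}|x_{ij}|$, and all pairs with $|x_{ij}|>\ell/4$, contribute at most $C\ell^d/K$ to $E'[v]$. For the remaining pairs the segment lies in $B(z,\ell/2)$, so $\zeta_{ij}(z)\ge c\ell^{-d}$ at bandwidth $\ell$. Therefore
$$c\ell^d\le E'[v]\le C\ell^d\big(\xi\cdot A^{(\ell)}(z)\xi+K^{-1}\big).$$
Fixing $K$ large enough proves (d). ∎
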